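\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Bias}{\mathcal{B}}
\newcommand{\Var}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bs}{\beta^\star}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}

\title{Beyond the Spectral Gap: Sharp Risk of Negative-Shifted\\
Gradient Descent for Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

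\begin{document}
\maketitle

\begin{abstract}
The weak directions of an overparameterized design add a floor to the Gram
spectrum, and this floor shrinks the signal. Zhao showed that gradient
descent with a negative shift cancels the floor when the design is Gaussian
and the signal lies in a well-conditioned head, separated from the tail by a
diverging gap. Spectra without a gap were left as the main open problem. We
treat every spectrum and every signal, for designs with independent
sub-Gaussian coordinates. With a suitable shift, the path at time $t$ has the
bias and variance of unshifted gradient flow in a sequence model, up to
explicit finite-sample errors. The only spectral hypothesis is
$\sum_j\min(1,t^2\lambda_j^2)\le cn$. Once this sum exceeds $Cn$, every
estimator in the span of the data misses a constant fraction of the signal
below $1/t$. In the gapped model, the theorem replaces the known upper bound
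by the exact leading term, which can be polynomially smaller. For
$\lambda_j=j^{-\alpha}$ with $\alpha>1/2$, it gives minimax rates in every
dimension, including dimensions where all shrinkage filters are inconsistent.
At bounded signal-to-noise ratio, the tuned path is within a constant of the
best ridge estimator of either sign on every overparameterized instance.
\end{abstract}

\section{Introduction}

A linear model with many weak features regularizes itself. Together the weak
features add nearly a multiple of the identity to the Gram matrix, so even
the minimum-norm interpolator is shrunk toward zero
\citep{Bartlett2020,Tsigler2023}. When this floor is too high, the best
ridge penalty is negative \citep{Kobak2020,Tsigler2023}.

\citet{Zhao2026a} proposed to run the negatively penalized dynamics for a
finite time:
\begin{equation}\label{eq:flow}
\dot\beta_t=n^{-1}X^\top(y-X\beta_t)+\nu\beta_t,\qquad \beta_0=0 .
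\end{equation}
This is negative-shifted gradient flow (NS-GF), and its Euler scheme is
NS-GD. The main theorem of that paper, Theorem~11, concerns a Gaussian design
with covariance eigenvalues $\lambda_j$ and a signal of energy $\Theta$ on
$k$ comparable leading directions. Write $S_k=\sum_{j>k}\lambda_j^2$,
$V=\sigma^2S_k/(n\lambda_k^2)$ and $L=\frac12\log(1+\Theta/V)$. The theorem
bounds the risk at $\nu=n^{-1}\sum_{j>k}\lambda_j$ and $t=L/\lambda_k$ by a
multiple of
\begin{equation}\label{eq:zhao}
\frac{\sigma^2k}{n}+V(1+L^2)+\Theta\,\frac{w_k^2}{\lambda_k^2},
\qquad w_k=\lambda_{k+1}+\sqrt{S_k/n}.
\end{equation}
It also gives lower bounds for negative ridge, positive ridge, ordinary
gradient flow and rescaled ridgeless regression. Its proof separates two
eigenvalue clusters and needs $\lambda_{k+1}/\lambda_k\to0$. The paper names
the removal of this gap as its principal open direction.

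We remove the gap by letting the stopping time decide which eigenvalues form
the floor. For an arbitrary covariance $\Sigma$ and $t>0$, put
\begin{equation}\label{eq:aN}
a_t=\frac1n\sum_{j:\,\lambda_j\le1/t}\lambda_j,
\qquad
N_t=\sum_j\min(1,t^2\lambda_j^2).
\end{equation}
Suppose that $1\le N_t\le cn$ and that the signal-to-noise ratio is bounded.
We show that, with probability at least $1-e^{-N_t}$, the flow with
$\nu=a_t$ has risk
\begin{equation}\label{eq:headline}
\asymp\ \|e^{-t\Sigma}\bs\|_\Sigma^2+\frac{\sigma^2N_t}{n}.
\end{equation}
The floor appears neither in the hypothesis nor in the risk, and it may
exceed $\lambda_1$ by any factor. Theorem~\ref{thm:main} is a more precise
statement, which also identifies leading constants.

\medskip
\noindent\textbf{Positioning.}
The closest results fall into three groups. The first corrects the floor
directly. Besides \eqref{eq:zhao}, it includes inflation of the interpolator
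\citep{Freeman2025} and de-floored principal component regression
\citep[Theorem~4.4]{Zhao2026b}. The latter attains \eqref{eq:zhao} without
the term $V(1+L^2)$, but its bound keeps $\lambda_{k+1}^2/\lambda_k^2$ and
again needs a gap.

The second gives instance-wise bounds for general spectra.
\citet{Tsigler2023} treat ridge, including some negative penalties.
\citet{Wu2025} show that gradient descent dominates positive ridge.
\citet{Kim2026} bound the risk of general filters, determine that of ordinary
gradient descent up to constants, and show that principal component
regression (PCR) dominates monotone shrinkage filters. Their upper and lower
bounds for gradient descent and PCR contain a bias term proportional to the
squared floor. That term is absent from \eqref{eq:headline}.

The third computes risks precisely. \citet{Li2024} apply analytic filters
directly to the population spectrum under power-law decay, with
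regularization above the bulk scale. \citet{Lu2026} and \citet{Stark2026}
study optimal filters when $p\asymp n$. \citet{Cheng2026}, extending
\citet{ChengMontanari2024}, gives dimension-free deterministic equivalents
for analytic filters, including negative ridge. These describe the bulk
scale, where our theorem gives at best orders of magnitude. The underlying
resolvent estimates assume $n\gtrsim\Lambda^{16}$ for a stability parameter
$\Lambda\ge|z|/\operatorname{dist}(z,[0,\infty))$. At distance $O(1/t)$ from
the floor, this requires $ta_t\lesssim n^{1/16}$. We place no restriction on
$ta_t$.

Several of our tools are borrowed. Splitting the spectrum and concentrating
the tail Gram matrix follow \citet{Bartlett2020}. Cauchy's formula is used
for spectral filters by \citet{Li2024} and \citet{Cheng2026}. The principle
that a Gram matrix needs only square-summable eigenvalues once its diagonal
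is removed goes back to \citet{KoltchinskiiGine2000}.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}[leftmargin=1.8em]
\item \textbf{A two-sided theorem without a gap.}
Theorem~\ref{thm:main} covers arbitrary spectra and signals, in continuous
and discrete time. Its proof replaces eigenspace perturbation by an explicit
approximate solution of the resolvent equation.

\item \textbf{Comparisons on every instance.}
Theorem~\ref{thm:tuned} finds the order of the best ridge risk over both
signs and shows that the tuned path is never worse by more than a constant.
Proposition~\ref{prop:barrier} shows that the horizon $N_t\asymp n$ limits
every row-space estimator.

\item \textbf{The exact risk in the gapped model.}
Under weaker hypotheses, \eqref{eq:zhao} becomes
$(1+o(1))(\sigma^2k/n+VL^2)$, and $O(L)$ gradient steps suffice. For flat and
power-law tails, combining two iterates of the same path removes the factor
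$L^2$.

\item \textbf{Polynomial separations without a gap.}
On pure power laws, the path separates from ridge of either sign, from all
shrinkage filters and, at a matched floor, from rescaled ridgeless
regression.
\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:filters} defines the filters and risks.
Section~\ref{sec:main} states the general results, the two special cases and
a validated estimator. Section~\ref{sec:discussion} discusses scope. All
proofs are in the appendices.

\section{Row-space filters, risk, and the sequence benchmark}
\label{sec:filters}

Let $y=X\bs+\varepsilon$ with $X\in\R^{n\times p}$, $\E(\varepsilon\mid X)=0$
and $\operatorname{Var}(\varepsilon\mid X)=\sigma^2I_n$. The rows of $X$ have
covariance $\Sigma$, and $\|u\|_\Sigma^2=u^\top\Sigma u$. Let
$(\widehat\mu_i,\widehat v_i)$ be the nonzero eigenpairs of $X^\top X/n$,
with largest eigenvalue $\widehat\mu_1$ and smallest
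$\widehat\mu^+_{\min}$. Put $K=XX^\top/n$. A filter $f$, with values
$f_i=f(\widehat\mu_i)$, defines
\[
\widehat\beta_f=\sum_i\frac{f_i}{\widehat\mu_i}\,
\widehat v_i\widehat v_i^\top\frac{X^\top y}{n}.
\]
Its conditional risk
$\Risk(f)=\E(\|\widehat\beta_f-\bs\|_\Sigma^2\mid X)$ is the sum of
\begin{equation}\label{eq:bv}
\Bias(f)=\Big\|\bs-\sum_if_i\widehat v_i\widehat v_i^\top\bs\Big\|_\Sigma^2,
\qquad
\Var(f)=\frac{\sigma^2}{n}\sum_if_i^2\,
\frac{\widehat v_i^\top\Sigma\widehat v_i}{\widehat\mu_i}.
\end{equation}
Our benchmark is the sequence model, in which each coordinate of
$\Sigma^{1/2}\bs$ is observed with noise variance $\sigma^2/n$. There a
filter has risk $\Risk_0=\Bias_0+\Var_0$, where
\[
\Bias_0(f)=\|\bs-f(\Sigma)\bs\|_\Sigma^2,\qquad
\Var_0(f)=\frac{\sigma^2}{n}\tr\{f(\Sigma)^2\}.
\]

\noindent\textbf{Path filters.}
Let $r(\mu)=e^{-t\mu}$ for NS-GF, and let $r(\mu)=(1-t\mu/m)^m$ for $m$ steps
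of NS-GD with step size $t/m$. Define the entire functions
\[
f^{(\ell)}_{\nu,t}(\mu)=\frac{\mu}{\mu-\nu}\{1-r(\mu-\nu)\}^\ell,
\qquad \ell\in\{1,2\}.
\]
Then $f_{\nu,t}:=f^{(1)}_{\nu,t}$ is the filter of the iterate $\beta_t$.
Since $(1-r)^2=2(1-r)-(1-r^2)$, the case $\ell=2$ is the
\emph{two-snapshot estimator} $2\beta_t-\beta_{2t}$. It is an extrapolation
of Richardson type \citep[see][]{Bach2021}, chosen to vanish at $\mu=\nu$.
We mean the flow unless $m$ is mentioned.

\medskip
\noindent\textbf{Comparators.}
The ridge endpoint has filter $A_\nu(\mu)=\mu/(\mu-\nu)$. Set
\begin{align*}
R^\star_{\rm sign}&=\inf_{\nu\ge0,\,t\ge0}\Risk(f_{\nu,t}),&
R^\star_{\rm ridge}&=\inf_{-\infty<\nu<\widehat\mu^+_{\min}}\Risk(A_\nu),\\
R^\star_{\le1}&=\inf_{f:\ \max_if_i\le1}\Risk(f),&
R^\star_{\rm scale}&=\inf_{c\in\R}\Risk(f\equiv c).
\end{align*}
Each infimum is taken after seeing $X$ and $\bs$. The ridge class contains
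penalties of both signs. The class defining $R^\star_{\le1}$ contains
positive ridge, ordinary gradient flow and PCR. Lower bounds for these
classes therefore apply to the comparators of \citet{Zhao2026a}.

\section{Arbitrary spectra: effective dimension and floor-critical paths}
\label{sec:main}

\noindent\textbf{Shared sub-Gaussian framework.}
Let $X=Z\Sigma^{1/2}$, where $\Sigma=\diag(\lambda_1,\dots,\lambda_p)$ and
$\lambda_1\ge\dots\ge\lambda_p>0$. The entries of $Z$ are independent, with
mean zero, variance one and sub-Gaussian norm at most $\psi$. The signal
$\bs\ne0$ is deterministic, and $\Theta=\|\bs\|_\Sigma^2$. Constants $c,C$
depend only on $\psi$. With $a_t$ and $N_t$ as in \eqref{eq:aN}, put
\[
F_t=\|e^{-t\Sigma}\bs\|_\Sigma^2+\frac{\sigma^2N_t}{n},
\qquad
U_t=\|(I+t\Sigma)^{-1}\bs\|_\Sigma^2+\frac{\sigma^2N_t}{n}.
\]
Note that $F_t\le U_t$.

\begin{theorem}[Gap-free risk of the signed path]\label{thm:main}
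There are $C_1\ge1$ and $0<c_0\le(2C_1)^{-2}$, depending only on $\psi$, with
the following property. Let $t>0$ and $x\ge1$ satisfy
\[
\chi^2:=\frac{N_t+x}{n}\le c_0 .
\]
With probability at least $1-e^{-x}$, all of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Paths.} For all $|\delta|\le1/t$ and $\ell\in\{1,2\}$, with
$\nu=a_t+\delta$,
\begin{align*}
\big|\Bias(f^{(\ell)}_{\nu,t})^{1/2}-\Bias_0(f^{(\ell)}_{\delta,t})^{1/2}\big|
&\le C_1\chi\,\|(I+t\Sigma)^{-1}\bs\|_\Sigma,\\
\big|\Var(f^{(\ell)}_{\nu,t})^{1/2}-\Var_0(f^{(\ell)}_{\delta,t})^{1/2}\big|
&\le C_1\chi\,\sigma\sqrt{N_t/n}.
\end{align*}
Consequently
$|\Risk(f^{(\ell)}_{\nu,t})^{1/2}-\Risk_0(f^{(\ell)}_{\delta,t})^{1/2}|
\le C_1\chi U_t^{1/2}$. The same bounds hold for NS-GD with any
$m\ge\max\{C_1,\,t(\widehat\mu_1-\nu)\}$.

\item \emph{Endpoints.} For all $b\ge C_1/t$ we have
$a_t-b<\lambda_{\min}(K)$. Moreover, $\Bias(A_{a_t-b})^{1/2}$ and
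$\Var(A_{a_t-b})^{1/2}$ lie within factors $1\pm C_1\chi$ of
$\Bias_0(A_{-b})^{1/2}$ and $\Var_0(A_{-b})^{1/2}$, respectively.

\item \emph{Shrinkage and rescaling.} Suppose $ta_t\ge C_1$. Put
$Q=\Sigma(\Sigma+a_tI)^{-1}$ and
$\Delta_{\rm shape}=\inf_{c\in\R}\|\bs-cQ\bs\|_\Sigma^2$. Then
\begin{align*}
(R^\star_{\le1})^{1/2}
&\ge\frac{\beta^{\star\top}(I-Q)\bs}{\|\bs\|_{\Sigma^{-1}}}
-C_1\chi\|(I-Q)\bs\|_\Sigma,\\
(R^\star_{\rm scale})^{1/2}
&\ge\Delta_{\rm shape}^{1/2}-\frac{C_1\chi\,\Theta}{\|Q\bs\|_\Sigma}.
\end{align*}
\end{enumerate}
\end{theorem}

Part (a) is the main assertion. It says that the sample path at level
$a_t+\delta$ behaves like the population path at level $\delta$. Part (b) is
close to known ridge results
\citep{Tsigler2023,ChengMontanari2024,Cheng2026}. We include it because the
next theorem needs it for all $b$ on one event.

\begin{theorem}[Tuned paths and tuned endpoints]\label{thm:tuned}
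Suppose $\Theta\le\kappa\sigma^2$. With implied constants depending only on
$\psi$ and $\kappa$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item On the event of Theorem~\ref{thm:main},
$\Risk(f_{a_t,t})+\sigma^2x/n\asymp F_t+\sigma^2x/n$.
\item For every $x\ge1$, with probability at least $1-e^{-x}$,
$R^\star_{\rm sign}\lesssim\inf_{t>0}F_t+\sigma^2x/n$.
\item If $p\ge n\ge2/c_0$, then with probability at least $1-2e^{-c_0n/2}$,
\[
R^\star_{\rm sign}\lesssim R^\star_{\rm ridge}\asymp\inf_{t>0}U_t .
\]
\end{enumerate}
\end{theorem}

The envelopes $F_t$ and $U_t$ differ only in their residuals, $e^{-t\lambda}$
and $(1+t\lambda)^{-1}$. After the floor is removed, the advantage of the
path over the endpoint is thus an instance of the classical saturation of
Tikhonov regularization \citep{Engl1996}.

The restriction $N_t\lesssim n$ reflects a limit that no filter can avoid.

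\begin{proposition}[Square-mass barrier for the row space]\label{prop:barrier}
There is $C_2$, depending only on $\psi$, such that if $N_t\ge C_2n$, then
with probability at least $1-2e^{-n}$,
\[
R^\star_{\rm row}:=\min_{u\in\R^n}\|X^\top u-\bs\|_\Sigma^2
\ge\tfrac12\|(I+t\Sigma)^{-1}\bs\|_\Sigma^2 .
\]
\end{proposition}

The right side is at least one eighth of the signal energy on eigenvalues
$\lambda_j\le1/t$. The bound applies to every estimator in the row space,
linear or not. It is an elementary one-sided analogue, for covariance
$\Sigma^2$, of the random-projection formulas of \citet{Derezinski2020}.

\subsection{Case I: Exact risk in the gapped model}

In this subsection and the next, $n\to\infty$, and implied constants may
depend on the fixed parameters of the model.

\begin{assumption}[Gapped specialization]\label{ass:gap}
The signal is supported on the first $k$ coordinates,
$\Theta\asymp\sigma^2\asymp1$, and
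$\lambda_1\asymp\lambda_k\asymp a:=n^{-1}\sum_{j>k}\lambda_j$. With $V$ and
$L$ as in the introduction,
\[
k/n\to0,\qquad V\to0,\qquad L\lambda_{k+1}/\lambda_k\to0 .
\]
\end{assumption}

The hypotheses of \citet[Theorem~11]{Zhao2026a} imply
Assumption~\ref{ass:gap}. That theorem also requires a Gaussian design,
$kw_k^2/S_k\to0$ and $L^2(k+\log n)/n\to0$.

\begin{corollary}[Leading term and removal of the logarithm]\label{cor:gap}
Under Assumption~\ref{ass:gap}, let $t=L/\lambda_k$. With probability tending
to one,
\begin{align}
\Risk(f_{a,t})&=(1+o(1))\Big(\frac{\sigma^2k}{n}+VL^2\Big),\label{eq:exact}\\
\Risk(f^{(2)}_{a,t})&\lesssim\frac{\sigma^2k}{n}
+V\Big(1+L^4\frac{\lambda_{k+1}^2}{\lambda_k^2}\Big).\label{eq:two}
\end{align}
Both statements hold for NS-GD once $m/L$ exceeds a constant. Also, with
probability tending to one, $R^\star_{\le1}\gtrsim\Theta$,
$R^\star_{\rm scale}\ge\Delta_{\rm shape}-o(1)$, and
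\begin{equation}\label{eq:ridgegap}
R^\star_{\rm ridge}\asymp\frac{\sigma^2k}{n}+\inf_{b>0}\Big\{
\frac{\Theta b^2}{(b+\lambda_1)^2}
+\frac{\sigma^2}{n}\sum_{j>k}\frac{\lambda_j^2}{(b+\lambda_j)^2}\Big\}.
\end{equation}
If the tail eigenvalues with $\lambda_j^2\le S_k/(2C_2n)$ carry at least half
of $S_k$, then in addition $R^\star_{\rm row}\gtrsim V$.
\end{corollary}

This implies each bound in \citet[Theorem~11]{Zhao2026a}. In particular,
\eqref{eq:ridgegap} is two-sided and has $\lambda_j$ where the earlier lower
envelope has a multiple of $w_k$. The earlier discrete result needs
$m\gtrsim(\lambda_k/w_k)(1+L^2)$ steps. Since $VL^4\to0$, the bound
\eqref{eq:two} is also never of larger order than the de-floored PCR bound of
\citet{Zhao2026b}.

The flat and truncated power-law tails of
\citet[Corollaries~12 and~13]{Zhao2026a} satisfy the half-mass condition and
$L^2\lambda_{k+1}/\lambda_k\to0$. For these tails, whenever $k/n\lesssim V$,
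the two-snapshot estimator is optimal up to constants among all row-space
estimators.

\medskip
\noindent\textbf{A polynomial improvement.}
Fix $k$, and take $\lambda_{k+i}\propto i^{-1/3}$ for $i\le n^2$, with
$a\asymp\lambda_k\asymp1$. Then $\lambda_{k+1}\asymp n^{-1/3}$ and
$V\asymp1/n$. Both \eqref{eq:zhao} and the de-floored PCR bound have order
$n^{-2/3}$. The actual risk of the path has order $(\log n)^2/n$, and two
snapshots attain the optimal row-space order $1/n$.

\subsection{Case II: Power-law spectra without a gap}

\begin{corollary}[Rates and separations for power laws]\label{cor:power}
Let $\lambda_j=j^{-\alpha}$ for $j\le p$, and fix $\sigma>0$. Each statement
below holds with probability tending to one.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $\alpha>1/2$, $s>0$ and
$\sum_j\lambda_j^{1-2s}(\bs_j)^2\le1$. For $t=n^{\alpha/(1+2\alpha s)}$,
\[
\Risk(f_{a_t,t})\lesssim n^{-2\alpha s/(1+2\alpha s)},
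\]
with a constant independent of $p$ and $\bs$.

\item Let $\alpha\in(0,1)\setminus\{1/2\}$ and $p=\lfloor n^\gamma\rfloor$,
where $\gamma>1$ and $\gamma(1-2\alpha)<1$. Let $\bs$ be fixed and finitely
supported. Put $v=p^{1-2\alpha}/n$, and let $t$ be a sufficiently large
constant multiple of $\log n$. Then
\[
\begin{array}{lll}
\alpha>1/2:\quad&\Risk(f_{a_t,t})\lesssim(\log n)^{1/\alpha}/n,\quad&
R^\star_{\rm ridge}\asymp n^{-2\alpha/(1+2\alpha)};\\[4pt]
\alpha<1/2:&\Risk(f_{a_t,t})\lesssim v\log^2n,&
R^\star_{\rm ridge}\asymp\sqrt v .
\end{array}
\]
For $\alpha<1/2$, also
$\Risk(f^{(2)}_{a_t,t})\asymp R^\star_{\rm row}\asymp v$. In both ranges,
\[
R^\star_{\le1}\gtrsim\min\{1,\,p^{1-\alpha}/n\}^2 .
\]
If $\gamma=1/(1-\alpha)$ and $\bs$ has at least two nonzero coordinates, then
$R^\star_{\rm scale}\gtrsim1$.
\end{enumerate}
\end{corollary}

The rate in (a) is the classical minimax rate for this ellipsoid. For
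Gaussian noise and $p\ge n$, the usual hypercube lower bound
\citep[Chapter~2]{Tsybakov2009} applies, because the Kullback--Leibler
divergence between two signals is
$n\|\beta-\beta'\|_\Sigma^2/(2\sigma^2)$, as in the sequence model.

As an example of (b), take $\lambda_j=j^{-2/3}$, $p=n^3$ and $\bs=e_1+e_2$.
The path has risk $O((\log n)^{3/2}/n)$, and the best ridge estimator of
either sign has risk of order $n^{-4/7}$. Every shrinkage filter and every
rescaling of the interpolator has risk bounded away from zero.

\subsection{From oracle tuning to a validated estimator}

The level $a_t$ need not be known. On the event of Theorem~\ref{thm:main} it
lies within $C/t$ of $\lambda_{\min}(K)$, and part (a) is uniform in the
shift. Given a finite deterministic set $\mathcal T$ of positive times, take
as candidates the zero vector and the flows with
\[
t\in\mathcal T,\qquad \nu=\lambda_{\min}(K)+\frac{i}{nt},\qquad
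i\in\mathbb Z,\ |i|\le n^2 .
\]

\begin{corollary}[Hold-out selection]\label{cor:holdout}
Suppose $\Theta\le\kappa\sigma^2$ and $\log|\mathcal T|=o(n)$. Let
$\widehat\beta$ be a candidate with least squared error on an independent
sample of size $n$ from the same model, whose noise is
$N(0,\sigma^2I_n)$ given its design. Then
\[
\|\widehat\beta-\bs\|_\Sigma^2
=O_{\mathbb P}\Big(\min_{t\in\mathcal T}F_t
+\frac{\sigma^2\log(n|\mathcal T|)}{n}\Big).
\]
\end{corollary}

The selection step uses the standard fast-rate hold-out argument for squared
loss.

\section{Discussion}\label{sec:discussion}

Once the floor is subtracted, the squared spectrum determines how long the
signed path follows the population flow. The spectral gap, the condition
number of the head and the support of the signal play no role in this
horizon. Three limits of the results remain.

\medskip
\noindent\textbf{The bulk scale.}
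Theorem~\ref{thm:main} and Proposition~\ref{prop:barrier} locate the horizon
up to constants in $N_t$. Exact risks for $c_0n<N_t<C_2n$ call for
self-consistent equations such as those of \citet{Cheng2026}.

\medskip
\noindent\textbf{Other shifts and other filters.}
Our two-sided path bounds concern $|\nu-a_t|\le1/t$. We do not claim that
Theorem~\ref{thm:tuned}(b) is tight over all $(\nu,t)$, or that the path
dominates PCR on every instance.

\medskip
\noindent\textbf{Dependent coordinates.}
The proofs use independence of the coordinates in the population eigenbasis,
so general kernel features are not covered. For Theorem~\ref{thm:main}, this
independence enters only through the event in Lemma~\ref{lem:event}.

\appendix

\section{The design event}\label{app:event}

Replacing $(\Sigma,\bs,\nu,t)$ by $(t\Sigma,t^{-1/2}\bs,t\nu,1)$ changes no
filter value and no risk. In Appendices~\ref{app:event} and~\ref{app:main} we
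therefore take $t=1$, and write $a=a_1$, $N=N_1$ and
$k=\#\{j:\lambda_j>1\}\le N$. The first $k$ coordinates form the head and the
rest form the tail. Either may be empty. Decompose $u=u_H+u_T$ and
$\Sigma=\Sigma_H+\Sigma_T$ accordingly. Put
\begin{gather*}
W=Z/\sqrt n=(w_1,\dots,w_p),\qquad\theta=\Sigma^{1/2}\bs,\qquad
D=\diag(\min\{1,\lambda_j\}),\\
E=W\Sigma_TW^\top-aI,\qquad M=K-aI=W\Sigma_HW^\top+E .
\end{gather*}
Unmarked norms are Euclidean or operator norms, so $\|D\|\le1$ and
$\|D\|_F^2=N$. For a random vector, $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$. Errors
will be measured by the following seminorm on $\mathbb C^p$:
\[
\rho(u)=\|D\xi(u)\|+\|EWu-W\Sigma_Tu\|,\qquad \xi(u)=(W^\top W-I)u .
\]

We use two standard facts
\citep[Proposition~2.6.1 and Theorem~2.8.2]{Vershynin2018}. Let $Y$ have
independent centered coordinates with unit variance and sub-Gaussian norm at
most $C$. Then $v^\top Y$ has sub-Gaussian norm at most $C'\|v\|$. Also, by
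Bernstein's inequality,
\begin{equation}\label{eq:bern}
\Big\|\sum_jd_j(Y_j^2-1)\Big\|_{L^q}\le C'(\sqrt q\,\|d\|_2+q\|d\|_\infty),
\qquad q\ge1 .
\end{equation}
It follows that, for a fixed unit vector $u$ and $1\le q\le2n$,
\begin{equation}\label{eq:basic}
\|DY\|_{L^q}\le C\sqrt{N+q},\qquad
\big\|\,\|Wu\|^2-1\big\|_{L^q}\le C\sqrt{q/n},\qquad
\|Wu\|_{L^q}\le C .
\end{equation}
We apply Markov's inequality in the form
$\mathbb P(\|Y\|>e\|Y\|_{L^q})\le e^{-q}$.

For a fixed diagonal matrix $\Lambda$, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:gram}
\big\|W\Lambda W^\top-n^{-1}\tr(\Lambda)I\big\|
\le C(\|\Lambda\|+\|\Lambda\|_F/\sqrt n).
\end{equation}
To see this, apply \eqref{eq:bern} with $q=4n$ to $Y=Z^\top v$, for $v$ in a
$1/4$-net of the unit sphere of $\R^n$ with at most $9^n$ points, and use
$9^ne^{-4n}\le e^{-n}$.

\begin{lemma}[Moments of the defect]\label{lem:moment}
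For fixed $u\in\R^p$ and $2\le q\le n$,
\[
\|\rho(u)\|_{L^q}\le C\|u\|\sqrt{(N+q)/n}.
\]
\end{lemma}

\begin{proof}
Let $\|u\|=1$. We decouple twice by random selectors, as in
\citet[Section~6.1]{Vershynin2018}. For a set $\cI$ of rows, let $W_\cI$ be
$W$ with the other rows set to zero, and put
$\xi_\cI=W_\cI^\top W_\cI u-(|\cI|/n)u$. We first show that
\begin{equation}\label{eq:xi}
\|D\xi_\cI\|_{L^q}\le C\sqrt{(N+q)/n}\qquad\text{for every }\cI .
\end{equation}
The diagonal of $W_\cI^\top W_\cI$ contributes to $\xi_\cI$ the vector with
coordinates $u_j(\|W_\cI e_j\|^2-|\cI|/n)$. Its $L^q$ norm is at most
$C\sqrt{q/n}$, by \eqref{eq:bern} and Minkowski's inequality in $L^{q/2}$.

The off-diagonal part contributes
$4\E_\Pi[\Pi W_\cI^\top W_\cI(I-\Pi)u]$, where $\Pi$ is diagonal with
independent fair $0$--$1$ entries. For fixed $\Pi$, the vector
$g=W_\cI(I-\Pi)u$ is independent of $W_\cI\Pi$. Given $g$, the selected
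coordinates of $W_\cI^\top g$ are independent and centered, with variance
$\|g\|^2/n$ and sub-Gaussian norm at most $C\|g\|/\sqrt n$. Hence
\eqref{eq:basic} gives
\[
\|D\Pi W_\cI^\top g\|_{L^q}\le C\sqrt{(N+q)/n}\,\|g\|_{L^q}
\le C\sqrt{(N+q)/n}.
\]
Averaging over $\Pi$ proves \eqref{eq:xi}. Taking all rows bounds the first
term of $\rho(u)$.

For the second term, note that $EWu-W\Sigma_Tu=W\Sigma_T\xi(u)-aWu$. Expand
$W=\sum_iW_{\{i\}}$ and $\xi(u)=\sum_l\xi_{\{l\}}$, and separate the terms
with $i\ne l$ from those with $i=l$. This gives
\[
EWu-W\Sigma_Tu=4\E_\cI[W_\cI\Sigma_T\xi_{\cI^c}]
+\diag(\omega_i)Wu-\frac1nW\Sigma_Tu,
\]
where $\cI$ is a uniformly random set of rows and
$\omega_i=n^{-1}\sum_{j>k}\lambda_j(Z_{ij}^2-1)$.

For fixed $\cI$, the matrix $W_\cI$ is independent of $\xi_{\cI^c}$. By
\eqref{eq:basic},
$\|W_\cI\Sigma_T\xi_{\cI^c}\|_{L^q}\le C\|D\xi_{\cI^c}\|_{L^q}$, and
\eqref{eq:xi} applies. Next, with $q'=2q+\log n\le3n$, inequality
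\eqref{eq:bern} gives
\[
\big\|\max_i|\omega_i|\big\|_{L^{2q}}\le n^{1/q'}\max_i\|\omega_i\|_{L^{q'}}
\le C\,\frac{\sqrt{Nq'}+q'}{n}\le C\sqrt{\frac{N+q}{n}} .
\]
The Cauchy--Schwarz inequality and $\|Wu\|_{L^{2q}}\le C$ then control the
middle term. The last term has $L^q$ norm at most $C/n$.
\end{proof}

Let $W_H=(w_1,\dots,w_k)$ and $G=W_H^\top W_H$. We identify head-supported
vectors with $\mathbb C^k$. Put $\tau_j=\rho(e_j)+|\,\|w_j\|-1|$.

\begin{lemma}[Design event]\label{lem:event}
There are constants $C_0\ge2$ and $C$, not depending on $c_0$, such that if
$c_0$ is small enough and $\chi^2\le c_0$, then with probability at least
$1-e^{-x}$:
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
\item $\|E\|\le C_0$ and $\|W\Sigma_T\|\le C_0$;
\item $\rho(u)\le C\chi\|u\|$ for all head-supported $u\in\mathbb C^p$, and
$\|G-I\|\le1/10$;
\item $\sum_{i\ge0}2^{-i}\rho(\Sigma^i\theta_T)\le C\chi\|\theta_T\|$;
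\item $\sum_j\lambda_j^2\tau_j^2(\lambda_j+b)^{-2}
\le C\chi^2\sum_j\lambda_j^2(\lambda_j+b)^{-2}$ for all $b\ge1$.
\end{enumerate}
On this event,
\begin{equation}\label{eq:edges}
|\lambda_{\min}(M)|\le C_0,\qquad
0.9\|\Sigma_H\|-C_0\le\lambda_{\max}(M)\le1.1\|\Sigma_H\|+C_0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $c_0\le1/4$ and $q=4x+2k$. Then $q\le n$ and
$\sqrt{(N+q)/n}\le2\chi$.

Since $N\le n$, (E1) follows from \eqref{eq:gram} with $\Lambda=\Sigma_T$ and
$\Lambda=\Sigma_T^2$. It fails with probability at most $2e^{-n}$.

For (E2), apply Lemma~\ref{lem:moment} and Markov's inequality on a $1/2$-net
of the unit sphere of $\R^k$ with at most $5^k$ points. The failure
probability is at most $5^ke^{-q}\le e^{-4x}$. The maximum of a seminorm on
the sphere is at most twice its maximum on the net. Complex vectors are split
into real and imaginary parts. For head-supported $u$ we have
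$\|(G-I)u\|\le\rho(u)$, so $\|G-I\|\le C\chi\le1/10$ when $c_0$ is small.

By Lemma~\ref{lem:moment} and Minkowski's inequality, the sum in (E3) has
$L^q$ norm at most $C\chi\|\theta_T\|$. Likewise
$\|\tau_j\|_{L^q}\le C\chi$, by the same lemma and \eqref{eq:basic}. Hence
$(\sum_{j>k}\lambda_j^2\tau_j^2)^{1/2}$ has $L^q$ norm at most
$C\chi(\sum_{j>k}\lambda_j^2)^{1/2}$. Markov's inequality gives both bounds
outside probability $2e^{-4x}$. The second yields the tail part of (E4),
because $b\le\lambda_j+b\le2b$ for $j>k$. For $j\le k$, (E2) gives
$\tau_j\le C\chi$.

The total failure probability is at most $5e^{-4x}\le e^{-x}$. Finally,
$W\Sigma_HW^\top$ is positive semidefinite, has rank at most $k<n$, and has
norm between $0.9\|\Sigma_H\|$ and $1.1\|\Sigma_H\|$. Weyl's inequality gives
\eqref{eq:edges}.
\end{proof}

\section{Proof of the gap-free theorem}\label{app:main}

We work on the event of Lemma~\ref{lem:event}, and the rest of the argument
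is deterministic. Call $z\in\mathbb C$ \emph{separated} if $|z|\ge2$ and
\[
|\mu-z|\ge\tfrac1{20}(|\mu|+|z|)\qquad
\text{for all }\mu\in\spec(M)\cup\spec(\Sigma).
\]

\begin{lemma}[Resolvent comparison]\label{lem:resolvent}
For every separated $z$ and every $j$,
\begin{align}
\big\|\Sigma W^\top(M-z)^{-1}W\theta-\Sigma(\Sigma-z)^{-1}\theta\big\|
&\le C\chi|z|\,\|(\Sigma+|z|)^{-1}\theta\|,\label{eq:res-signal}\\
\big\|(M-z)^{-1}w_j-(\lambda_j-z)^{-1}w_j\big\|
&\le\frac{C\tau_j}{\lambda_j+|z|}.\label{eq:res-noise}
\end{align}
\end{lemma}

\begin{proof}
We correct $Wu$ so that its head coordinates are read back exactly. This
keeps the large head eigenvalues from multiplying any error. Define
\[
Ju=Wu-W_HG^{-1}\xi(u)_H ,
\]
with $J=W$ if $k=0$. Then
\begin{equation}\label{eq:lift}
W_H^\top Ju=u_H,\qquad \|Ju-Wu\|\le2\|\xi(u)_H\|\le2\rho(u).
\end{equation}
The first identity gives $MJu=W\Sigma_Hu+EJu$. Therefore
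\[
d:=(M-z)Ju-W(\Sigma-z)u=(EWu-W\Sigma_Tu)+(E-z)(Ju-Wu).
\]
By (E1), \eqref{eq:lift} and $|z|\ge2$, we have $\|d\|\le C|z|\rho(u)$. The
definition of $d$ can be rewritten as
\begin{equation}\label{eq:solve}
(M-z)^{-1}W(\Sigma-z)u=Ju-(M-z)^{-1}d .
\end{equation}
Take $u=e_j$ and use $\|(M-z)^{-1}\|\le20/|z|$. The right side of
\eqref{eq:solve} is then within $C\rho(e_j)$ of $w_j$. Dividing by
$\lambda_j-z$ proves \eqref{eq:res-noise}.

We next apply $\Sigma W^\top$ to the two terms on the right of
\eqref{eq:solve}. By \eqref{eq:lift}, the head part of
$\Sigma W^\top Ju-\Sigma u$ vanishes. Hence
\[
\|\Sigma W^\top Ju-\Sigma u\|
=\|\Sigma_T\xi(u)+\Sigma_TW^\top(Ju-Wu)\|\le C\rho(u).
\]
For any $v\in\mathbb C^n$, (E2) and (E1) give
\[
\|\Sigma_HW^\top v\|\le2\|W\Sigma_HW^\top v\|\le2\|Mv\|+2C_0\|v\|,
\qquad \|\Sigma_TW^\top v\|\le C_0\|v\| .
\]
Since $M$ is symmetric and $z$ is separated, it follows that
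$\|\Sigma W^\top(M-z)^{-1}\|\le C$. Taking $u=(\Sigma-z)^{-1}\theta$ in
\eqref{eq:solve} now bounds the left side of \eqref{eq:res-signal} by
$C|z|\rho(u)$.

It remains to bound $\rho(u)\le\rho(u_H)+\rho(u_T)$. By (E2) and separation,
$\rho(u_H)\le C\chi\|(\Sigma+|z|)^{-1}\theta\|$. On the tail,
$u_T=-\sum_{i\ge0}z^{-i-1}\Sigma^i\theta_T$, so (E3) gives
\[
\rho(u_T)\le C\chi\|\theta_T\|/|z|\le C\chi\|(\Sigma+|z|)^{-1}\theta\| .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a real function $h$, let $f(\mu)=\mu h(\mu-a)$ and
$f_0(\lambda)=\lambda h(\lambda)$. Then
$\Sigma^{1/2}\widehat\beta_f=\Sigma W^\top h(M)(W\theta+\varepsilon/\sqrt n)$,
so
\[
\Bias(f)=\|\Sigma W^\top h(M)W\theta-\theta\|^2,\qquad
\Var(f)=\frac{\sigma^2}{n}\sum_j\lambda_j^2\|h(M)w_j\|^2 .
\]
Suppose that, for some $b\ge1$ and all $j$,
\begin{equation}\label{eq:track}
\begin{gathered}
\|\Sigma W^\top h(M)W\theta-\Sigma h(\Sigma)\theta\|
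\le C\chi\|b(\Sigma+b)^{-1}\theta\|,\\
\|h(M)w_j-h(\lambda_j)w_j\|\le\frac{C\tau_j}{\lambda_j+b},\qquad
|h(\lambda_j)|\le\frac{C}{\lambda_j+b}.
\end{gathered}
\end{equation}
The second line gives
$\big|\,\|h(M)w_j\|-|h(\lambda_j)|\,\big|\le C\tau_j/(\lambda_j+b)$. The
triangle inequality and (E4) then yield
\begin{equation}\label{eq:transfer}
\begin{aligned}
|\Bias(f)^{1/2}-\Bias_0(f_0)^{1/2}|&\le C\chi\,\Bias_0(A_{-b})^{1/2},\\
|\Var(f)^{1/2}-\Var_0(f_0)^{1/2}|&\le C\chi\,\Var_0(A_{-b})^{1/2}.
\end{aligned}
\end{equation}
Put $b_0=2C_0$. By \eqref{eq:edges}, the spectra of $M$ and $\Sigma$ lie in
$[-C_0,\infty)$. For $\mu$ in this interval and $b\ge b_0$,
\begin{equation}\label{eq:third}
\mu+b\ge(|\mu|+b)/3 .
\end{equation}

\smallskip
\noindent\emph{Part (a).}
We verify \eqref{eq:track} with $b=1$ for
\[
h(\mu)=\frac{1-\widetilde r(\mu-\delta)}{\mu-\delta},\qquad
\widetilde r=1-(1-r)^\ell\in\{r,\ 2r-r^2\}.
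\]
This choice gives $f=f^{(\ell)}_{a+\delta,1}$ and
$f_0=f^{(\ell)}_{\delta,1}$.

Take $C_1\ge20b_0$. For NS-GD, the condition on $m$ gives $m\ge20b_0$ and
$\lambda_{\max}(M)\le m+1$. By \eqref{eq:edges},
$\|\Sigma_H\|\le(m+1+C_0)/0.9\le1.2m$. Thus both spectra lie in
$[-C_0,1.2m]$. For the flow, choose any $m\ge20b_0$ large enough for the same
inclusion. Let $\Gamma$ be the contour $z=-b_0+m\zeta$, where $\zeta$ runs
counterclockwise around the square with vertices
\[
0,\qquad\tfrac34(1-\mathrm i),\qquad\tfrac32,\qquad\tfrac34(1+\mathrm i).
\]
It encloses both spectra and the point $\delta$.

Every $z\in\Gamma$ is separated. On the two sides through $\zeta=0$, we have
$|z|\ge b_0/\sqrt2\ge2$. There $z+b_0$ lies on a ray of argument
$\pm\pi/4$, so \eqref{eq:third} gives
\[
|\mu-z|\ge\sin(\pi/8)\{\mu+b_0+|z+b_0|\}
\ge\tfrac13\sin(\pi/8)(|\mu|+|z|).
\]
On the other two sides, $|\zeta|\ge1$, so $|z|\ge m-b_0\ge2$. Since
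$\mu+b_0\le1.25m$, we have $|\mu-z|\ge m/(4\sqrt2)$ there, while
$|\mu|+|z|\le3m$.

We now bound $r$ on $\Gamma$. The convex function $|1-\zeta|+|\zeta|/8$ is at
most one at the four vertices, and hence on the whole square. For NS-GD this
gives
\[
|r(z-\delta)|\le\Big(1-\frac{|\zeta|}{8}+\frac{b_0+1}{m}\Big)^m
\le e^{b_0+1}e^{-|z+b_0|/8}.
\]
The flow obeys the same final bound, because
$\operatorname{Re}\zeta\ge|\zeta|/\sqrt2$ on the square. Integrating over the
two near sides and the two far sides,
\begin{equation}\label{eq:mass}
\oint_\Gamma|\widetilde r(z-\delta)|\,|dz|\le C(16+3me^{-m/8})\le C .
\end{equation}

The function $\widetilde r$ is entire and $\widetilde r(0)=1$. The residues
at $z=\delta$ and $z=\mu$ therefore give, for $\mu$ inside $\Gamma$,
\[
h(\mu)=\frac1{2\pi\mathrm i}\oint_\Gamma
\frac{\widetilde r(z-\delta)}{z-\delta}\,\frac{dz}{\mu-z},
\]
where the case $\mu=\delta$ follows by continuity. Apply this formula to $M$
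and to $\Sigma$. On $\Gamma$ we have $|z-\delta|\ge|z|/2\ge1$ and
$(\lambda_j+|z|)^{-1}\le(\lambda_j+1)^{-1}$. Lemma~\ref{lem:resolvent},
separation and \eqref{eq:mass} now give all three bounds in \eqref{eq:track}
with $b=1$. Since $\Bias_0(A_{-1})=\|(I+\Sigma)^{-1}\bs\|_\Sigma^2$ and
$\Var_0(A_{-1})\le\sigma^2N/n$, the bias and variance bounds follow from
\eqref{eq:transfer}. The risk bound follows by the triangle inequality in
$\R^2$.

\smallskip
\noindent\emph{Part (b).}
For $b\ge b_0$, the matrix $M+b$ is positive definite, and $z=-b$ is
separated by \eqref{eq:third}. Lemma~\ref{lem:resolvent} gives
\eqref{eq:track} for $h(\mu)=(\mu+b)^{-1}$. Here $f=A_{a-b}$ and
$f_0=A_{-b}$, so \eqref{eq:transfer} is the claim.

\smallskip
\noindent\emph{Part (c).}
Let $P$ be the orthogonal projector onto the row space of $X$. For
$h(\mu)=(\mu+a)^{-1}$ and $b=a$, the first line of \eqref{eq:track} reads
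\begin{equation}\label{eq:ridgeless}
\|P\bs-Q\bs\|_\Sigma\le C\chi\|(I-Q)\bs\|_\Sigma .
\end{equation}
If all $f_i\le1$, then
$I-\sum_if_i\widehat v_i\widehat v_i^\top\succeq I-P$. Two uses of the
Cauchy--Schwarz inequality give
\[
\|\bs\|_{\Sigma^{-1}}\Bias(f)^{1/2}\ge\beta^{\star\top}(I-P)\bs
\ge\beta^{\star\top}(I-Q)\bs-\|\bs\|_{\Sigma^{-1}}\|P\bs-Q\bs\|_\Sigma .
\]
With \eqref{eq:ridgeless}, this proves the first bound.

For the second, work in the $\Sigma$ inner product. Then
$(R^\star_{\rm scale})^{1/2}$ is at least the distance from $\bs$ to the span
of $P\bs$, and $\Delta_{\rm shape}^{1/2}$ is its distance to the span of
$Q\bs$. The claim is immediate if $P\bs=0$. Otherwise the projectors onto the
two lines differ in norm by the sine of the angle between them. This sine is
at most
$\|P\bs-Q\bs\|_\Sigma/\|Q\bs\|_\Sigma\le C\chi\Theta^{1/2}/\|Q\bs\|_\Sigma$.
Multiplying by $\|\bs\|_\Sigma=\Theta^{1/2}$ proves the bound.

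None of the constants above depends on $c_0$. We may therefore fix $C_1$
first and then decrease $c_0$ so that $c_0\le(2C_1)^{-2}$.
\end{proof}

\section{Proofs of the comparisons and the two cases}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
(a) For $u\ge0$, the number $1-e^{-u}$ lies between $(1-e^{-1})\min(1,u)$ and
$\min(1,u)$. Since $C_1\chi\le1/2<1-e^{-1}$, Theorem~\ref{thm:main}(a) gives
$\Var(f_{a_t,t})\asymp\sigma^2N_t/n$. It also shows that
$\Bias(f_{a_t,t})^{1/2}$ differs from $\|e^{-t\Sigma}\bs\|_\Sigma$ by at most
$C_1\chi\Theta^{1/2}\lesssim\sigma\sqrt{(N_t+x)/n}$. Both directions follow.

(b) Choose a deterministic $t$ with $F_t\le\inf_sF_s+\sigma^2/n$. If
$N_t+x\le c_0n$, apply (a). Otherwise the path at time zero has risk
$\Theta\le\kappa\sigma^2(N_t+x)/(c_0n)$.

(c) The function $N_t$ is continuous and nondecreasing, with limits $0$ and
$p$. Choose $t_*$ with $N_{t_*}=c_0n/2$. Put $x=c_0n/2$, $a=a_{t_*}$ and
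$t_1=t_*/C_1$, so that $N_{t_1}\ge N_{t_*}/C_1^2\gtrsim n$. For $t\ge t_1$,
\[
U_t\gtrsim\sigma^2\gtrsim\Theta=\lim_{s\downarrow0}U_s .
\]
Hence $\inf_{t>0}U_t\asymp\inf_{t\le t_1}U_t$. Also
$U_t/4\le\Risk_0(A_{-1/t})\le U_t$. Theorem~\ref{thm:main}(b), applied at
time $t_*$, therefore gives $\Risk(A_{a-1/t})\asymp U_t$ for all $t\le t_1$
at once. This covers every $\nu\le a-1/t_1$.

By \eqref{eq:bv}, $\Var(A_\nu)$ is nondecreasing on
$\nu<\widehat\mu^+_{\min}$. Every remaining endpoint thus has variance at
least
\[
\Var(A_{a-1/t_1})\gtrsim\sigma^2N_{t_1}/n\gtrsim\sigma^2\gtrsim\inf_tU_t .
\]
This proves $R^\star_{\rm ridge}\asymp\inf_tU_t$. The infimum is positive, so
we may choose a deterministic $t\le t_1$ with $U_t\lesssim\inf_sU_s$. Since
$\Risk_0(f_{0,t})\le U_t$, Theorem~\ref{thm:main}(a) at this time gives
$\Risk(f_{a_t,t})\lesssim U_t$. Each of the two events used fails with
probability at most $e^{-x}$.
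\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Rescale to $t=1$ and use the notation of Appendix~\ref{app:event}. Put
$v=D\Sigma^{-1}\theta$. Since $(I+\Sigma)^{-1}\preceq D\Sigma^{-1}\preceq I$
and these matrices are diagonal, $\|v\|\ge\|(I+\Sigma)^{-1}\bs\|_\Sigma$ and
\[
R^\star_{\rm row}=\min_u\|\theta-\Sigma W^\top u\|^2
\ge\min_u\|v-DW^\top u\|^2 .
\]
For large $C_2$, inequality \eqref{eq:gram} with $\Lambda=D^2$ gives
\[
\lambda_{\min}(WD^2W^\top)\ge N/n-C(1+\sqrt{N/n})\ge N/(2n).
\]
By \eqref{eq:basic} and Markov's inequality, $\|WDv\|^2\le C\|v\|^2$. Each of
these two statements fails with probability at most $e^{-n}$. When both hold,
the projection of $v$ onto the range of $DW^\top$ has squared norm
\[
(WDv)^\top(WD^2W^\top)^{-1}WDv\le\frac{2Cn}{N}\|v\|^2\le\frac12\|v\|^2,
\]
provided that $C_2\ge4C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
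Since $V\to0$, we have $L\to\infty$ and $VL^4\to0$. Eventually
$t\lambda_k>1>t\lambda_{k+1}$, so
\[
a_t=a,\qquad \sigma^2N_t/n=\sigma^2k/n+VL^2\to0 .
\]
Take $x=\min(L,\sqrt n)$. Then $x\to\infty$ and $\chi\to0$. Since
$U_t\lesssim L^{-2}+N_t/n$ and $k\ge1$,
\begin{equation}\label{eq:gaperr}
\chi^2U_t\lesssim\frac{N_t+L}{nL^2}+\chi^2\frac kn
+VL^2\Big(\frac{k+L}{n}+VL^2\Big)=o(k/n)+O(V).
\end{equation}
By \eqref{eq:edges}, $t(\widehat\mu_1-a)\lesssim L$. If $m/L$ is large
enough, the step condition in Theorem~\ref{thm:main}(a) therefore holds, and
$m\ge t\lambda_1$. Both the continuous and the discrete residual then satisfy
\[
\max(0,1-t\lambda_j)\le r(\lambda_j)\le e^{-t\lambda_j}.
\]
For $\ell=1,2$ this gives
$\Bias_0(f^{(\ell)}_{0,t})\le4\Theta e^{-2L}\le4V$. It also shows that
$1-r(\lambda_j)$ equals $1+o(1)$ uniformly on the head and
$(1+o(1))t\lambda_j$ uniformly on the tail. Thus
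\[
\Var_0(f_{0,t})=(1+o(1))\Big(\frac{\sigma^2k}{n}+VL^2\Big),\qquad
\Var_0(f^{(2)}_{0,t})\le\frac{\sigma^2}{n}(k+t^4\lambda_{k+1}^2S_k).
\]
Theorem~\ref{thm:main}(a) and \eqref{eq:gaperr} now prove \eqref{eq:exact}
and \eqref{eq:two}.

We have $ta\asymp L\to\infty$, and the head entries of $Q$ and $I-Q$ are
bounded away from zero. Theorem~\ref{thm:main}(c) therefore gives the bounds
on $R^\star_{\le1}$ and $R^\star_{\rm scale}$.

By the Cauchy--Schwarz inequality, $p\ge(na)^2/S_k\asymp n/V$, so
Theorem~\ref{thm:tuned}(c) applies. Moreover,
\[
U_{1/b}\asymp\frac{\Theta b^2}{(b+\lambda_1)^2}
+\frac{\sigma^2}{n}\sum_j\frac{\lambda_j^2}{(b+\lambda_j)^2}.
\]
For $b\le\lambda_k$, the head terms of the sum contribute order
$\sigma^2k/n$. For $b>\lambda_k$, the first term has constant order and
dominates $\sigma^2k/n$. This proves \eqref{eq:ridgegap}.

Finally, let $s=(2C_2n/S_k)^{1/2}$. The half-mass condition gives
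$N_s\ge s^2S_k/2=C_2n$. Proposition~\ref{prop:barrier} then gives
$R^\star_{\rm row}\ge\frac12\Theta(1+s\lambda_1)^{-2}\asymp V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Comparison with integrals shows that, for $1\le t\le p^\alpha$,
\[
N_t\asymp t^{1/\alpha}\quad(\alpha>1/2),\qquad
N_t\asymp t^2p^{1-2\alpha}\quad(\alpha<1/2).
\]
The upper bounds hold for all $t\ge1$.

(a) Take $x=t^{1/\alpha}=n^{1/(1+2\alpha s)}$, so that $\chi\to0$. The source
condition gives $\Theta\le1$ and
$\|e^{-t\Sigma}\bs\|_\Sigma^2\le\sup_{\lambda>0}\lambda^{2s}e^{-2t\lambda}
\lesssim t^{-2s}$. Apply Theorem~\ref{thm:tuned}(a).

(b) The choice of $t$ gives $\|e^{-t\Sigma}\bs\|_\Sigma^2\lesssim1/n$.
Theorem~\ref{thm:tuned}(a) with $x=N_t$ proves both bounds on
$\Risk(f_{a_t,t})$.

For ridge, $U_s\asymp(1+s)^{-2}+N_s/n$. The first term decreases and the
second does not, so the infimum has the order of their value where they
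balance. They balance at $s=n^{\alpha/(1+2\alpha)}$ if $\alpha>1/2$, and at
$s=v^{-1/4}$ if $\alpha<1/2$. Both times lie in $[1,p^\alpha]$. Apply
Theorem~\ref{thm:tuned}(c).

Now let $\alpha<1/2$, so that $v\ge1/n$ and $v$ decays polynomially. For two
snapshots, $\Bias_0\lesssim1/n$ and
\[
\Var_0\le\frac{\sigma^2t^4}{n}\sum_{j\le p}j^{-4\alpha}=o(v),\qquad
\chi^2U_t\lesssim t^2v(t^{-2}+t^2v)\lesssim v .
\]
Thus $\Risk(f^{(2)}_{a_t,t})\lesssim v$. Conversely,
$v^{-1/2}=p^\alpha\sqrt{n/p}=o(p^\alpha)$. Proposition~\ref{prop:barrier}
therefore applies at a large constant multiple of $v^{-1/2}$, and gives
$\Risk(f^{(2)}_{a_t,t})\ge R^\star_{\rm row}\gtrsim v$.

For the last two claims, choose $s$ with $N_s=n/\log n$, and take $x=N_s$.
Then $\chi\to0$. At most $n=o(p)$ eigenvalues exceed $1/s$, so
$a_s\asymp p^{1-\alpha}/n$. Consequently
\[
sa_s\asymp\frac{(p/n)^{1-\alpha}}{(\log n)^{\alpha}}\quad(\alpha>1/2),\qquad
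sa_s\asymp\sqrt{\frac{p}{n\log n}}\quad(\alpha<1/2).
\]
Both expressions diverge, so Theorem~\ref{thm:main}(c) applies at time $s$.
Because $\bs$ is fixed and finitely supported, $\beta^{\star\top}(I-Q)\bs$
and $\|(I-Q)\bs\|_\Sigma$ both have order $\min(1,a_s)$. This gives the bound
on $R^\star_{\le1}$. If $\gamma=1/(1-\alpha)$, then $a_s\asymp1$ and
$\|Q\bs\|_\Sigma\asymp1$. The entries of $Q$ at two coordinates of the
support then have a ratio bounded away from one. Hence
$\Delta_{\rm shape}\gtrsim1$, which gives the bound on $R^\star_{\rm scale}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holdout}]
Let $t$ minimize $F_t$ over $\mathcal T$, and take $x=\log n$. If
$N_t+x>c_0n$, the zero candidate has loss $O(F_t+\sigma^2x/n)$.

Otherwise, work on the event of Theorem~\ref{thm:main}. By \eqref{eq:edges},
$|\lambda_{\min}(K)-a_t|\le C_0/t$. For large $n$, some candidate therefore
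has $\nu=a_t+\delta$ with $|\delta|\le1/(nt)$. The formula
$f_{\delta,t}(\lambda)=\lambda\int_0^te^{-(\lambda-\delta)s}\,ds$ gives
$|f_{\delta,t}-f_{0,t}|\le(2/n)f_{0,t}$ on $(0,\infty)$. Hence
$\Risk_0(f_{\delta,t})\lesssim F_t+\Theta/n^2$. By
Theorem~\ref{thm:main}(a), this candidate has conditional risk
$O(F_t+\sigma^2x/n)$. Its index depends only on $X$, so Markov's inequality
gives the same order in probability for its loss.

Now condition on the training data. Let $\mathcal G$ be the candidate set,
and put $z=\log(n|\mathcal G|)\asymp\log(n|\mathcal T|)=o(n)$. For
$g\in\mathcal G$, let $d_g=\|\widehat\beta_g-\bs\|_\Sigma^2$ and
$\widehat d_g=\|X_{\rm val}(\widehat\beta_g-\bs)\|^2/n$. Up to a term common
to all candidates, the validation error is $\widehat d_g-2\zeta_g$, where
$\zeta_g\sim N(0,\sigma^2\widehat d_g/n)$ given $X_{\rm val}$. By
\eqref{eq:basic}, the Gaussian tail bound and a union bound, with probability
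$1-O(1/n)$ every $g$ satisfies
\[
|\widehat d_g-d_g|\le d_g/2,\qquad
2|\zeta_g|\le2\sigma\sqrt{2z\widehat d_g/n}\le\widehat d_g/2+4\sigma^2z/n .
\]
The selected candidate then has loss at most
$9\min_gd_g+32\sigma^2z/n$.
\end{proof}

\end{document}
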